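# Sharp Search Guarantees from Spatial Calibration in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pion and Vazquez (2026) calibrate Gaussian process (GP) predictive distributions below a threshold $t$ to improve Bayesian optimization (BO). Their calibration conditions are averages over the design space. This article asks whether such averages force a model to point to good inputs. We characterize all the linear guarantees, relative to an uninformative prediction, that follow from global, occurrence and thresholded calibration at $t$. They are generated by two logarithmic inequalities and the occurrence identity. We apply this result to sampling in proportion to the predicted probability of falling below $t$. With calibration below $t$ alone, this policy can be arbitrarily worse than random search. Adding global calibration makes it at least as good as random search, but none of the gain predicted by the model need be realized. Adding calibration *above* $t$ guarantees a fraction $1-\log 2$ of the predicted gain. This constant is optimal, and we find the optimal fraction for every excursion probability. We also give bounds for approximate calibration and for expected improvement. The guarantees require no smoothness of the objective.

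## 1 Introduction

Let $f$ be an expensive function to be minimized over $\mathbb X\subset\mathbb R^d$ from exact evaluations. A BO algorithm builds a predictive cumulative distribution function (CDF) $F(\cdot\mid x)$ for each value $f(x)$. It then looks for inputs with a large probability of improvement or a large expected improvement (EI).

Both criteria depend on the lower tail of $F$. For this reason, the tcGP method of Pion and Vazquez (2026) targets two properties at a low threshold $t$, for inputs drawn from a reference measure $\mu$. *Occurrence calibration* requires the average of $F(t\mid x)$ to equal $p=\mu\{f\le t\}$. *Thresholded calibration* requires the probability integral transform (PIT) of the truncated predictions to be uniform on $\{f\le t\}$. An earlier method, bcrGP, targets *global calibration*, that is, a uniform PIT over all of $\mathbb X$ (Pion and Vazquez, 2025).

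None of these properties conditions on the prediction. It is therefore unclear whether they say anything about *where* the good inputs are. We ask two questions. Is a search guided by a calibrated model at least as good as random search? If the model predicts a large gain over random search, is part of that gain real?

To make them precise, draw the next input with density proportional to $F(t\mid x)$ with respect to $\mu$. Let $h$ be the probability that it falls in $\{f\le t\}$, and let $\hat h$ be the model's prediction of this probability. Random search succeeds with probability $p$. The answers are as follows.

| Calibration conditions | What follows |
|---|---|
| occurrence, below $t$ | $h/p$ can be arbitrarily small (for $p\le 1/2$) |
| global, occurrence, below $t$ | $h\ge p$, but $h=p\approx0$ is possible with $\hat h\approx1$ |
| global, occurrence, above $t$ | $h\ge\max(p,\hat h/3)$ |
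| all four | $h-p\ge(1-\log 2)(\hat h-p)$, with an optimal constant |

There are two contributions. The first is an exact description of what these conditions guarantee (Theorem 4.2). Although they constrain entire distributions, only the mean logarithms of the PITs and the occurrence identity matter. The second is its application to BO, including the optimal constant of Theorem 5.4. For minimization, the condition that limits false predictions of improvement turns out to be calibration above the threshold.

Earlier work is discussed in Section 2 and notation is fixed in Section 3. Section 4 states the characterization, and Section 5 applies it. The longer proofs are in the appendices.

## 2 Related Work

**Calibration and goal-oriented prediction.** The split between occurrence and thresholded calibration comes from Allen et al. (2025), and conditional PITs were used by Allen et al. (2023). Wessel et al. (2025) encourage both properties during training. Shahroudi and Kull (2026) enforce them after training. They also note that the pooled conditions do not make the predicted probabilities reliable.

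**Calibration and skill.** If a predicted probability equals the conditional probability of the event given the prediction, then $h=\hat h\ge p$. This is the classical link between reliability and skill (Murphy, 1973; Bröcker, 2009). The decision guarantees of Sahoo et al. (2021) also condition on the prediction. For a binary outcome, a uniform randomized PIT is equivalent to reliability (Gneiting and Ranjan, 2013). For real outcomes, unconditional calibration is strictly weaker (Hamill, 2001; Gneiting et al., 2007; Gneiting and Resin, 2023). We know of no earlier result that derives $h\ge p$, or a positive fraction of the predicted gain, from the unconditional conditions studied here.

**Guarantees for BO.** Convergence results for EI usually place $f$ in a reproducing kernel Hilbert space (RKHS). This is the case in Vazquez and Bect (2010), Bull (2011) and Pion and Vazquez (2026). It is also the case for the optimal rate of Vazquez and Petit reported by Wang et al. (2026). These proofs make no use of calibration. Deshpande et al. (2024) study calibration along the sequence of queries rather than over $\mathbb X$.

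**Proof techniques.** Lemma 4.1 combines a rearrangement bound with a mean-logarithm identity. In survival analysis, that identity says that martingale residuals have mean zero (Therneau et al., 1990). The perturbation in Appendix A adapts the cyclical monotonicity argument of Rockafellar (1966).

## 3 Background and Problem Setup

### 3.1 Problem Setting and Notation

Let $\mu$ be a Borel probability measure on $\mathbb X$ and let $X\sim\mu$. We assume that $f$ is bounded and measurable, and that the CDF $H$ of $f(X)$ is continuous. Except in Corollary 5.8, the data are held fixed, and $\mathsf P$ and $\mathsf E$ refer to $X$. The best of the first $n$ observed values is $m_n$.

A *predictive family* is a measurable family of continuous CDFs $F(\cdot\mid x)$ whose PIT
$$U=F(f(X)\mid X)$$
lies in $(0,1)$ almost surely. For a threshold $t$, set
$$S=\{f(X)\le t\},\qquad p=\mathsf P(S),\qquad V=F(t\mid X).$$
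Unless stated otherwise, $0<p<1$. We have $U\le V$ on $S$ and $V\le U$ on $S^c$. When $t=m_n$, $V$ is the probability of improvement at $X$.

Let $\Theta_\beta$ be the generalized normal (GN) CDF, with density proportional to $\exp(-|z|^\beta)$. A *GN family* has the form $F(z\mid x)=\Theta_\beta((z-l(x))/s(x))$, and is Gaussian when $\beta=2$. In tcGP, $l=f_n$ is the kriging mean and $s=\lambda\sigma_n$ is a multiple of the kriging standard deviation.

### 3.2 Four Notions of Spatial Calibration

We consider the following conditions.

- **(G)** Global calibration: $U$ is uniform on $[0,1]$.
- **(O)** Occurrence calibration: $\mathsf E V=p$.
- **(B)** Calibration below $t$: given $S$, $U/V$ is uniform on $[0,1]$.
- **(A)** Calibration above $t$: given $S^c$, $(1-U)/(1-V)$ is uniform on $[0,1]$.

The population criterion of tcGP,
$$J=\sup_{u\in[0,1]}\bigl|\mathsf P(U/V\le u\mid S)-u\,\mathsf EV/p\bigr|,$$
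vanishes exactly when (O) and (B) hold. The *reflection*
$$(U,V,p,S)\mapsto(1-U,\,1-V,\,1-p,\,S^c)$$
preserves (G) and (O), and exchanges (B) and (A). The uninformative family $F(\cdot\mid x)=H$ satisfies all four conditions and has $V\equiv p$.

### 3.3 Actual and Predicted Success Probabilities

We sample from the density proportional to $F(t\mid x)$ with respect to $\mu$, as in Bayesian subset simulation (Bect et al., 2017). The actual and predicted probabilities of reaching $\{f\le t\}$ are
$$h=\frac{\mathsf E[V1_S]}{\mathsf EV},\qquad \hat h=\frac{\mathsf E[V^2]}{\mathsf EV}.$$
Some randomization is needed for the question to make sense. Changing $F$ on a $\mu$-null set can move the maximizer of a sampling criterion without affecting any of the four conditions.

## 4 Guarantees Implied by Spatial Calibration

### 4.1 Two Logarithmic Inequalities

**Lemma 4.1.** *Conditions (G) and (B) imply the first inequality below, and conditions (G) and (A) imply the second:*
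$$\mathsf E\Bigl[1_S\log\frac Vp\Bigr]\ge0,\qquad \mathsf E\Bigl[1_{S^c}\log\frac{1-V}{1-p}\Bigr]\ge0 .$$

*Proof.* By (B), $\mathsf E[1_S\log(U/V)]=-p$. By (G),
$$\mathsf E[1_S\log(U/p)]\ge \mathsf E[\min(\log(U/p),0)]=-p.$$
Subtraction gives the first inequality. The second follows by reflection. ∎

### 4.2 Characterization of the Guarantees

Let $g_1,g_0$ be continuous on $[0,1]$, differentiable at $p$, and zero at $p$. They measure the benefit of predicting $v$ rather than $p$, when the event occurs and when it does not. The associated *guarantee* is
$$\mathsf E\bigl[g_1(V)1_S+g_0(V)1_{S^c}\bigr]\ge0. \tag{1}$$
The next result shows that Lemma 4.1 and (O) account for all such guarantees.

**Theorem 4.2.** *Fix $f$, $t$, $\beta>0$ and a subset $\mathcal C$ of $\{\mathrm O,\mathrm B,\mathrm A\}$. The following statements are equivalent.*

1. *Inequality (1) holds for every predictive family satisfying (G) and $\mathcal C$.*
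2. *Inequality (1) holds for every GN family of shape $\beta$ satisfying (G) and $\mathcal C$.*
3. *There exist $a,b\ge0$ and $c\in\mathbb R$ such that, for all $v\in(0,1)$,*
$$g_1(v)\ge a\log\frac vp+c(v-p),\qquad g_0(v)\ge b\log\frac{1-v}{1-p}+c(v-p), \tag{2}$$
*with $a=0$ if $\mathrm B\notin\mathcal C$, $b=0$ if $\mathrm A\notin\mathcal C$, and $c=0$ if $\mathrm O\notin\mathcal C$.*

*Proof.* See Appendix A. ∎

Both inequalities in (2) are equalities at $v=p$. Hence they force
$$g_1'(p)=\frac ap+c,\qquad g_0'(p)=-\frac b{1-p}+c. \tag{3}$$
At most one free parameter remains, so a proposed guarantee is easy to prove or refute.

## 5 Consequences for Bayesian Optimization

### 5.1 Comparison with Random Search

**Proposition 5.1.** *A subset of the four conditions implies $h\ge p$ if and only if it contains (G) and at least two of (O), (B), (A).*

*Proof.* The inequality $h\ge p$ is (1) with $g_1(v)=(1-p)(v-p)$ and $g_0(v)=-p(v-p)$. By (3),
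$$a=p(1-p-c),\qquad b=(1-p)(p+c),$$
so at most one of $a,b,c$ can vanish. Conversely, the choices $c=1-p$, $c=-p$ and $c=0$ make $a$, $b$ and $c$ vanish respectively. In each case $a,b\ge0$, and (2) follows from $\log x\le x-1$. The need for (G) follows from Proposition 5.2(a) below, with $\varepsilon$ close to one. ∎

Thus neither the target of tcGP nor that of bcrGP protects against losing to random search, but their combination does.

### 5.2 Limits of Calibration below a Threshold

Calibrating below many thresholds does not improve these conclusions.

**Proposition 5.2.** *Let $\varepsilon\in(0,1)$. The following hold for every $f$, with (B) required only at thresholds of positive excursion probability.*

*(a) Suppose that $p(1-\varepsilon p)<1-p$, which always holds if $p\le1/2$. Some family satisfies (O) and (B) at every threshold up to $t$, satisfies (A) at $t$, and has $h=\varepsilon p$.*

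*(b) Suppose that $p<1/2$. Some family satisfies (G), satisfies (O) and (B) at every threshold, and has*
$$h=p,\qquad \hat h\ge\frac{(1-p)^2}{1+\varepsilon}.$$
*Its probability of improvement and its EI relative to $t$ are maximal exactly on the worst fraction $p/(1+\varepsilon)$ of the inputs.*

*Proof.* See Appendix B.1. ∎

The reason for (b) is that (G) and (B), at all thresholds, involve $F(z\mid x)$ only for $z\ge f(x)$. A false prediction of improvement is a large value of $F(t\mid x)$ with $t<f(x)$. Condition (O) sees such values only through their average.

The same failure occurs with kriging predictions. Define the calibration errors
$$\varepsilon_G=\sup_u|\mathsf P(U\le u)-u|,\qquad \varepsilon_O=|\mathsf EV-p|,$$
$$\varepsilon_B=\sup_u\bigl|\mathsf P(S,\,U/V\le u)-pu\bigr|,\qquad \varepsilon_A=\sup_u\Bigl|\mathsf P\Bigl(S^c,\,\tfrac{1-U}{1-V}\le u\Bigr)-(1-p)u\Bigr|,$$
with suprema over $[0,1]$. Note that $J\le(\varepsilon_B+\varepsilon_O)/p$.

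**Proposition 5.3.** *Let $\mu$ be uniform on $[0,1]^d$. Fix a zero-mean Matérn GP model, parameters $\beta,\lambda>0$, and $\varepsilon>0$. There exist a polynomial $f$ and a finite design such that the tcGP family with these parameters satisfies, at $t=m_n$,*
$$\max(\varepsilon_G,\varepsilon_O,\varepsilon_B)\le\varepsilon p,\qquad 0<p\le\varepsilon,\qquad h\le(1+\varepsilon)p,\qquad \hat h\ge\tfrac12-\varepsilon .$$

*Proof.* See Appendix B.2. ∎

### 5.3 Calibration above the Threshold

Define
$$\omega(p)=\frac{(1-p)^2}{1-p+p\log p},\qquad K(p)=\omega(p)+\omega(1-p).$$

**Theorem 5.4.** *Under (G), (O), (B) and (A),*
$$h-p\ \ge\ \frac{\hat h-p}{K(p)}\ \ge\ (1-\log2)(\hat h-p).$$
*For every $f$ and $t$, the constant $1/K(p)$ is optimal, even among Gaussian families. It equals $1-\log2$ at $p=1/2$ and tends to $1/3$ as $p\to0$. If (A) or (B) is removed, the inequality holds with no positive constant.*

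*Proof.* See Appendix C.1. ∎

**Remark 5.5.** Under (O), for nonconstant $V$, the ratio $(h-p)/(\hat h-p)$ is the slope of the least-squares regression of $1_S$ on $V$. The theorem therefore gives the infimum of the slope of a reliability diagram under unconditional calibration. The Brier score of $V$ is at least as good as that of the constant $p$ exactly when this slope is at least $1/2$. Hence the four conditions do not guarantee a nonnegative Brier skill. By Lemma 4.1, they do guarantee a nonnegative skill for the logarithmic score.

Calibration above $t$ also permits greedier sampling. For $\gamma>0$, let $h_\gamma=\mathsf E[V^\gamma1_S]/\mathsf E[V^\gamma]$ be the success probability when the sampling density is proportional to $F(t\mid x)^\gamma$.

**Proposition 5.6.** *Conditions (G), (O), (B) imply $h_\gamma\ge p$ if and only if $\gamma\le1$. The four conditions together imply $h_\gamma\ge p$ if $\gamma\le2$, and do not if $\gamma>1+1/(1-p)$. In particular, $2$ is the largest exponent valid for all $p$.*

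*Proof.* See Appendix C.2. ∎

### 5.4 Approximate Calibration, Sequential Search and EI

For $\varepsilon\in(0,1]$, set $\Delta(\varepsilon)=4\varepsilon(2+\log(1/\varepsilon))$, and let $\Delta(0)=0$.

**Proposition 5.7.** *Let $\varepsilon\in[0,1]$. If the four calibration errors are at most $\varepsilon$, then*
$$\operatorname{Var}V\le K(p)\operatorname{Cov}(V,1_S)+\Delta(\varepsilon). \tag{4}$$
*The order $\varepsilon\log(1/\varepsilon)$ in (4) cannot be improved. If only $\varepsilon_G,\varepsilon_O,\varepsilon_A\le\varepsilon$, then, for any $p\in[0,1]$,*
$$\mathsf E[V^2]\le3\,\mathsf E[V1_S]+\Delta(\varepsilon). \tag{5}$$

*Proof.* See Appendix D.1. ∎

For $\varepsilon=0$, inequality (4) is the bound of Theorem 5.4, and (5) reads $h\ge\hat h/3$. The latter does not use (B). It turns the model's own predictions into a bound on the duration of the search.

**Corollary 5.8.** *Fix $t$ and an initial design of size $n_0$. While $m_n>t$, draw $X_{n+1}$ as in Section 3.3, using a family that satisfies (G), (O) and (A). Let $\hat h_n$ be its predicted success probability. Then, for $N\ge n_0$ and $r>0$,*
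$$\Pr(m_N>t)\le(1-p)^{N-n_0},\qquad \Pr\Bigl(m_N>t,\ \sum_{n=n_0}^{N-1}\hat h_n\ge r\Bigr)\le e^{-r/3}.$$

*Proof.* By Propositions 5.1 and 5.7, the conditional success probabilities satisfy $h_n\ge\max(p,\hat h_n/3)$. This gives the first bound. Since $(1-h)e^h\le1$, the process $1_{\{m_N>t\}}\exp(\sum_{n=n_0}^{N-1}h_n)$ is a supermartingale. Markov's inequality gives the second bound. ∎

We finally consider EI. Fix a cap $L>0$ on the improvement, and set
$$I(x)=\min\{(m_n-f(x))_+,L\},\qquad \rho(x)=\int_0^LF(m_n-s\mid x)\,ds .$$
Thus $\rho(x)$ is the predicted mean of $I(x)$. The cap does not affect $I$ when $L\ge m_n-\inf f$.

**Proposition 5.9.** *Suppose that the CDFs $F(\cdot\mid x)$ are log-concave, as is the case for GN families with $\beta\ge1$. If $\varepsilon_G,\varepsilon_O,\varepsilon_A\le\varepsilon\le1$ at every $t\in[m_n-L,m_n]$, then*
$$\mathsf E[\rho(X)I(X)]\ \ge\ \tfrac16\,\mathsf E[\rho(X)^2]-\tfrac13L^2\Delta(\varepsilon).$$

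*Proof.* See Appendix D.2. ∎

Dividing by $\mathsf E\rho(X)$ gives the interpretation. Up to the error term, sampling in proportion to EI achieves on average at least one sixth of the improvement that the model predicts.

## 6 Discussion and Limitations

Spatial calibration conditions carry information about the location of good inputs when they are combined, and Theorem 4.2 describes the resulting linear guarantees. The results suggest monitoring $\varepsilon_G$ and $\varepsilon_A$ alongside the tcGP criterion. They do not contradict the empirical gains of tcGP, but they show that a small value of $J$ is not enough to ensure those gains.

The guarantees concern randomized sampling and population calibration errors. We do not analyze leave-one-out estimates of these errors, and we report no experiments. Inequality (5) is informative only when $\Delta(\varepsilon)$ is smaller than $\mathsf E[V^2]$, which is demanding for rare events. We do not claim that the constants in (5) and Proposition 5.9 are optimal. We also do not know whether $K(p)$ improves when all four conditions hold at every threshold.

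# Appendices

Appendix A proves the characterization. Appendix B constructs the counterexamples, Appendix C computes the optimal constants, and Appendix D treats approximate calibration and EI.

## A Proof of Theorem 4.2

Statement 1 clearly implies statement 2. Assume statement 3. By continuity, the first inequality of (2) extends to $v=1$ and the second to $v=0$. Since $V>0$ on $S$ and $V<1$ on $S^c$, taking expectations and using Lemma 4.1 gives statement 1. It remains to derive statement 3 from statement 2.

**Step 1: reduction to joint laws.** Let $\mathcal L$ be the set of laws of pairs $(U,V)\in(0,1)^2$ such that:

- $U\ne V$ almost surely and $\mathsf P(U<V)=p$;
- (G) and $\mathcal C\setminus\{\mathrm O\}$ hold with $S=\{U<V\}$.

The set $\mathcal L$ is convex. We show that each of its elements arises from a GN family.

The conditional laws of $X$ given $\{f<t\}$ and given $\{f>t\}$ are atomless. An atomless Borel probability measure on $\mathbb R^d$ can be mapped measurably onto any probability measure on $(0,1)^2$. Hence there is a measurable map $x\mapsto(u(x),v(x))$ with the prescribed law, such that $u<v$ on $\{f<t\}$ and $u>v$ on $\{f>t\}$. Outside a null set, define
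$$s(x)=\frac{t-f(x)}{\Theta_\beta^{-1}(v(x))-\Theta_\beta^{-1}(u(x))}>0,\qquad l(x)=t-s(x)\Theta_\beta^{-1}(v(x)).$$
The resulting GN family has $F(t\mid x)=v(x)$ and $F(f(x)\mid x)=u(x)$.

**Step 2: perturbations of the uninformative prediction.** Fix $v\in(0,1)\setminus\{p\}$, and set $y_0=p^2/2$ and $u_0=pv/2$. Both belong to $(0,p)$. For small $\eta>0$, define a measure-preserving map $\tau$ of $(0,1)$ as follows.

- It translates $[y_0,y_0+\eta)$ onto $[u_0,u_0+\eta)$.
- If $y_0<u_0$, it translates $[y_0+\eta,u_0+\eta)$ by $-\eta$. Otherwise, it translates $[u_0,y_0)$ by $+\eta$.
- It fixes all other points.

Let $Y$ be uniform on $(0,1)$, and set $U=\tau(Y)$ and $V=pU/Y$. On $\{Y<p\}$, we have $U/V=Y/p$. On $\{Y>p\}$, we have $U=Y$ and $V=p$. For small $\eta$, $V\in(0,1)$. Thus (G), (B) and (A) hold exactly, and the law belongs to $\mathcal L$.

On the first interval, $V=v+O(\eta)$. On the second, $V-p=\mp p\eta/Y$, with the sign of the translation. Let $g$ be continuous, differentiable at $p$, and zero at $p$. Since $u_0/y_0=v/p$, integration gives
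$$\mathsf E[g(V)1_S]=\eta\Bigl[g(v)-p\,g'(p)\log\frac vp\Bigr]+o(\eta),\qquad V=p\text{ on }S^c. \tag{6}$$
By reflection, $\mathcal L$ also contains laws with
$$\mathsf E[g(V)1_{S^c}]=\eta\Bigl[g(v)+(1-p)g'(p)\log\frac{1-v}{1-p}\Bigr]+o(\eta),\qquad V=p\text{ on }S. \tag{7}$$

**Step 3: the multiplier $c$.** To each law in $\mathcal L$, associate the pair $(\xi,\zeta)$, where $\xi=\mathsf EV-p$ and $\zeta$ is the left side of (1). If $\mathrm O\notin\mathcal C$, then $\zeta\ge0$ throughout, and we set $c=0$.

Suppose that $\mathrm O\in\mathcal C$. Then $\zeta\ge0$ whenever $\xi=0$. Taking $g(v)=v-p$ in (6) and (7) shows that $\xi$ takes both signs. Consider two pairs with $\xi'<0<\xi$. Mixing the two laws so that the first coordinate vanishes gives $\zeta'/\xi'\le\zeta/\xi$. Choose $c$ between the supremum of the ratios on the left and the infimum of those on the right.

In both cases, $\zeta\ge c\,\xi$ on $\mathcal L$. In other words, (1) holds on all of $\mathcal L$ for the functions $\tilde g_j(v)=g_j(v)-c(v-p)$.

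**Step 4: the multipliers $a$ and $b$.** Set $a=p\,\tilde g_1'(p)$ and $b=-(1-p)\tilde g_0'(p)$. Apply (6) to $\tilde g_1$ and (7) to $\tilde g_0$, divide by $\eta$, and let $\eta\to0$. This proves (2). Since $g_1$ and $g_0$ are bounded, letting $v\to0$ and $v\to1$ in (2) gives $a\ge0$ and $b\ge0$.

Suppose that $\mathrm B\notin\mathcal C$. Take $U$ uniform and $V=p-\eta1_{\{U<p/2\}}$. For small $\eta$, this law is in $\mathcal L$, so $\tilde g_1(p-\eta)\ge0$. Hence $\tilde g_1'(p)\le0$ and $a=0$. By reflection, $b=0$ if $\mathrm A\notin\mathcal C$. ∎

## B Counterexamples

### B.1 Proof of Proposition 5.2

The variable $Y=H(f(X))$ is uniform, and $\{f(X)\le z\}=\{Y\le H(z)\}$ almost surely. We take
$$F(z\mid x)=Q\bigl(H(z),H(f(x))\bigr),$$
where each $Q(\cdot,y)$ is continuous and nondecreasing on $[0,1]$, with $Q(0,y)=0$ and $Q(1,y)=1$.

**(a)** Let $Q(\cdot,y)$ be affine on $[0,p]$ and on $[p,1]$, with
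$$Q(p,y)=\varepsilon p\quad(y\le p),\qquad Q(p,y)=\frac{p(1-\varepsilon p)}{1-p}\quad(y>p).$$
For $0<s\le p$, we have $\mathsf EQ(s,Y)=s$, and $Q(Y,Y)/Q(s,Y)=Y/s$ on $\{Y\le s\}$. This gives (O) and (B). On $S^c$, $(1-U)/(1-V)=(1-Y)/(1-p)$, which gives (A). Finally, $h=\mathsf E[V\mid S]=\varepsilon p$.

**(b)** Set $q=1-p/(1+\varepsilon)$, so that $q>p$. For $s\ge p$, define
$$Q(s,y)=\begin{cases}\max(s,q),& y\ge q,\\[2pt] s-p\Bigl(\dfrac{y-s}{q-s}\Bigr)^{\varepsilon},& s<y<q,\\[6pt] s,&\text{otherwise.}\end{cases}$$
For $s<p$, set $Q(s,y)=(s/p)Q(p,y)$. When $y<q$, the ratio $(y-s)/(q-s)$ is less than one and decreases to zero as $s\uparrow y$. Hence $Q(\cdot,y)$ has the required properties.

We have $Q(s,y)=s$ whenever $s\ge y$. Thus $U=Y$ and the thresholded PIT at level $s$ is $Y/s$. This proves (G), and (B) at every threshold. For $p\le s<q$,
$$\mathsf EQ(s,Y)-s=(1-q)(q-s)-\frac{p(q-s)}{1+\varepsilon}=0.$$
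The identity $\mathsf EQ(s,Y)=s$ extends to $s<p$ by linearity, and is immediate for $s\ge q$. This proves (O) at every threshold.

Since $V=p$ on $S$, we have $h=p$. Since $V=q$ on $\{Y\ge q\}$,
$$\hat h\ge\frac{(1-q)q^2}{p}\ge\frac{(1-p)^2}{1+\varepsilon}.$$
Elsewhere $V\le p<q$. The EI relative to $t$ equals $(V/p)\int_{-\infty}^tH(z)\,dz$, so it has the same maximizers as $V$. ∎

### B.2 Proof of Proposition 5.3

Let $\mathcal H$ be the RKHS of the Matérn kernel $k$, and write $k_x=k(\cdot,x)$. This is a Sobolev space (Wendland, 2005, Chapter 10), so it contains the restrictions of all smooth functions. Also, $\|k_x-k_y\|\le C|x-y|^\alpha$ for some $C,\alpha>0$.

For a closed set $N$, let $\Pi_N$ be the projection onto the closed span of $\{k_x:x\in N\}$, and let $\sigma_N(x)=\|k_x-\Pi_Nk_x\|$. For a finite design, these give the kriging mean and standard deviation. For $g\in\mathcal H$,
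$$|g(x)-\Pi_Ng(x)|\le\|g-\Pi_Ng\|\,\sigma_N(x). \tag{8}$$
Both $\Pi_Ng$ and $\sigma_N$ are $\alpha$-Hölder. Applying (8) to a bump function shows that $\sigma_N>0$ outside $N$.

Fix $0<\delta<\min(\varepsilon,1/4)$, and write $\Theta=\Theta_\beta$. The threshold will be $t=0$.

**Step 1: an unexplored ball.** Let $\chi(s)=e^{-1/s}1_{\{s>0\}}$ and $\varphi(x)=\chi(x_1-1/4)$. Let $\Omega$ be a small open ball around the center of the cube, with $\mu(\Omega)\le\delta$, and let $N=\mathbb X\setminus\Omega$. By (8), if the radius is small enough, both $\varphi$ and $\Pi_N\varphi$ are positive on $\overline\Omega$.

On $\Omega$, the function $r=\Pi_N\varphi/(\lambda\sigma_N)$ is positive and locally $\alpha$-Hölder, and it tends to infinity at the boundary. It has a minimum $r_0>0$ at some $x_0\in\Omega$. For $M>0$, set
$$V_M=\Theta(-Mr),\qquad p_*=\frac{\Theta(-Mr_0)}{1+\delta}.$$

On the ball of radius $M^{-(\beta+1)/\alpha}$ around $x_0$, we have $M(r-r_0)=O(M^{-\beta})$. Since $\Theta'(-z)/\Theta(-z)\sim\beta z^{\beta-1}$ as $z\to\infty$, the ratio $V_M/\Theta(-Mr_0)$ tends to one uniformly on this ball. The volume of the ball decreases polynomially in $M$, whereas $p_*$ decreases faster than any power.

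We can therefore fix $M$ so that $p_*<\min(\delta,1/8)$ and some set $S_*\subset\Omega$ of measure $p_*$ satisfies $V_M>p_*$ on $S_*$. On all of $\Omega$, $V_M\le(1+\delta)p_*$.

**Step 2: a plateau at the best value.** Let $T=\{x_1\le w\}$, where
$$w=2\Bigl(p_*-\int_\Omega V_M\,d\mu\Bigr)\in[2p_*(1-2\delta),\,2p_*].$$
Define $V_*=1/2$ on $T$, $V_*=V_M$ on $\Omega$, and $V_*=0$ elsewhere. Then $\mathsf EV_*=p_*$.

The smooth function $g_j=M\varphi+j^{-1}\chi(x_1-w)$ is nonnegative and vanishes exactly on $T$. Take nested finite designs $N_n\subset N$ that meet $T$ and whose union is dense in $N$. Use the values of $g_j$ as data, so that $m_n=0$.

As $n\to\infty$, $\Pi_{N_n}\to\Pi_N$ strongly. For $x\in N$ outside the designs, (8) applied to $\Pi_Ng_j$ and $N_n$ gives
$$f_n(x)=g_j(x)+o(\sigma_n(x)),\qquad \sigma_n(x)\to0.$$
Hence the probability of improvement $\Theta(-f_n/(\lambda\sigma_n))$ tends almost everywhere to $1/2$ on $T$ and to $0$ on $N\setminus T$. On $\Omega$, it tends to $\Theta(-\Pi_Ng_j/(\lambda\sigma_N))$, which tends to $V_M$ as $j\to\infty$. A diagonal choice gives datasets whose probabilities of improvement $V^{(j)}$ converge to $V_*$ in probability.

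**Step 3: the objective.** Since $\mu(T\cup\Omega)<1/2$, there is a measurable $U_*:\mathbb X\to(0,1)$ with uniform law such that
$$U_*<p_*\text{ on }S_*,\qquad U_*>p_*\text{ off }S_*,\qquad U_*>\tfrac12\text{ on }(T\cup\Omega)\setminus S_*.$$
Then $U_*<V_*$ on $S_*$ and $U_*>V_*$ elsewhere.

For the $j$th dataset, the function $f_n+\lambda\sigma_n\Theta^{-1}(U_*)$ agrees with the data and has PIT $U_*$. Approximate it in measure by a continuous function that agrees with the data. Then approximate the latter uniformly by a polynomial, and restore the data by adding a small interpolating polynomial. This gives polynomial objectives whose PITs $U^{(j)}$ converge to $U_*$ in probability.

Their sublevel sets at zero are $\{U^{(j)}\le V^{(j)}\}$ up to null sets, so the indicators of these sets converge to $1_{S_*}$ in probability. It follows that $p\to p_*$, $\varepsilon_G\to0$ and $\varepsilon_O\to0$. Given $S_*$, the ratio $U_*/V_*$ is within $\delta$ of the uniform variable $U_*/p_*$. Hence $\limsup\varepsilon_B\le\delta p_*$. Finally,
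$$\lim h\le(1+\delta)p_*,\qquad \lim\hat h\ge\frac w{4p_*}\ge\frac12-\delta .$$
Since $\delta<\varepsilon$, any sufficiently large $j$ gives the result. The polynomial is then nonconstant, so $H$ is continuous. ∎

## C Optimal Constants

For $p,v\in(0,1]$, set
$$\Psi_p(v)=v-p-p\log\frac vp=(v-p)^2\int_0^1\frac{s\,ds}{p+s(v-p)}.$$
The integral decreases with $v$. At $v=1$, it equals
$$\frac1{\omega(p)}=\int_0^1\frac{s\,ds}{s+p(1-s)}. \tag{9}$$
This extends $\omega$ continuously to $[0,1]$, with $1=\omega(0)\le\omega\le\omega(1)=2$. It also shows that
$$(v-p)^2\le\omega(p)\Psi_p(v),\qquad\text{with equality at }v=1. \tag{10}$$

### C.1 Proof of Theorem 5.4

Under (O), we have $h-p=\operatorname{Cov}(V,1_S)/p$ and $\hat h-p=\mathsf E[(V-p)^2]/p$. For $K>0$, the inequality $h-p\ge(\hat h-p)/K$ is therefore (1) with
$$g_1(v)=K(1-p)(v-p)-(v-p)^2,\qquad g_0(v)=-Kp(v-p)-(v-p)^2.$$
Eliminating $c$ from (3) gives $a/p+b/(1-p)=K$. Condition (2) then becomes
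$$(v-p)^2\le\frac ap\Psi_p(v),\qquad (v-p)^2\le\frac b{1-p}\Psi_{1-p}(1-v).$$
By (10), these hold for all $v\in(0,1)$ if and only if $a/p\ge\omega(p)$ and $b/(1-p)\ge\omega(1-p)$. Such multipliers exist if and only if $K\ge K(p)$, and they are both positive. Theorem 4.2 gives the inequality, its optimality among Gaussian families, and the need for both (A) and (B).

By (9) and the Cauchy–Schwarz inequality,
$$\omega(p)=\min\Bigl\{\int_0^1\phi(s)^2\,\frac{s+p(1-s)}s\,ds:\ \int_0^1\phi=1\Bigr\}.$$
Thus $\omega$ is a minimum of affine functions of $p$, and is concave. Hence $K$ is concave and symmetric about $1/2$, so
$$3=K(0)\le K(p)\le K(1/2)=\frac1{1-\log2}.\qquad ∎$$

### C.2 Proof of Proposition 5.6

The inequality $h_\gamma\ge p$ is (1) with $g_1(v)=(1-p)(v^\gamma-p^\gamma)$ and $g_0(v)=-p(v^\gamma-p^\gamma)$. Set $D=\gamma p^{\gamma-1}$ and $R(v)=v^\gamma-p^\gamma-D(v-p)$. Conditions (2) and (3) become
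$$\frac ap+\frac b{1-p}=D,\qquad (1-p)R(v)\ge-\frac ap\Psi_p(v),\qquad pR(v)\le\frac b{1-p}\Psi_{1-p}(1-v). \tag{11}$$

If $b=0$, the last condition requires $R\le0$, that is, $\gamma\le1$. Conversely, let $\gamma\le1$ and take $b=0$, $a=pD$. With $x=v/p$,
$$R(v)+D\Psi_p(v)=p^\gamma(x^\gamma-1-\log x^\gamma)\ge0.$$
Since $R\le0$, (11) holds.

Let $1<\gamma\le2$, and take $a=0$, $b=(1-p)D$. The second condition holds because $R\ge0$. In the third, both sides vanish at $p$. Their derivatives, divided by $D$, are $p(x^{\gamma-1}-1)$ and $(v-p)/(1-v)$. Both have the sign of $v-p$, and
$$p|x^{\gamma-1}-1|\le|v-p|\le\frac{|v-p|}{1-v}.$$
Integration from $p$ to $v$ gives the third condition.

Finally, any solution of (11) with $a\ge0$ has $b/(1-p)\le D$. Comparing second derivatives at $p$ in the third condition gives $(\gamma-1)D\le D/(1-p)$. So there is no solution when $\gamma>1+1/(1-p)$. Theorem 4.2 concludes. ∎

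## D Approximate Calibration and EI

### D.1 Proof of Proposition 5.7

It suffices to treat $\varepsilon>0$.

**Lemma D.1.** *If $p\in(0,1]$, $\varepsilon_G,\varepsilon_B\le\varepsilon$ and $\omega(p)\le w\le2$, then*
$$\mathsf E[1_S(V-p)^2]\le w\,\mathsf E[1_S(V-p)]+p\,\varepsilon\bigl(6+4\log(1/\varepsilon)\bigr).$$

*Proof.* Let $\ell(x)=\log\min(1,\max(x,\varepsilon))$ and $\Lambda=\ell(U/p)-1_S\,\ell(U/V)$. Since $\ell(x)=-\int_\varepsilon^11_{\{x\le u\}}\,du/u$,
$$\mathsf E\Lambda=\int_\varepsilon^1\bigl[\mathsf P(S,\,U/V\le u)-\mathsf P(U\le pu)\bigr]\frac{du}u\ge-2\varepsilon\log(1/\varepsilon).$$
We claim that
$$1_S\bigl[(V-p)^2-w(V-p)\bigr]\le-wp\Lambda+3p\,1_{\{U<p\varepsilon\}}.$$
There are three cases.

- On $S^c$, the left side is zero and $\Lambda\le0$.
- On $S\cap\{U\ge p\varepsilon\}$, we have $\Lambda\le\log(U/p)-\log(U/V)=\log(V/p)$. The claim follows from (10).
- On $S\cap\{U<p\varepsilon\}$, we have $\Lambda\le0$. The left side is nonpositive if $V\ge p$, and at most $p^2+2p\le3p$ otherwise.

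Take expectations and use $\mathsf P(U<p\varepsilon)\le2\varepsilon$. ∎

**Proof of (4).** Write $C=\operatorname{Cov}(V,1_S)$. Then
$$\mathsf E[1_S(V-p)]=C+p(\mathsf EV-p),\qquad \mathsf E[1_{S^c}(p-V)]=C-(1-p)(\mathsf EV-p).$$
Add Lemma D.1 with $w=\omega(p)$ and its reflection with $w=\omega(1-p)$. The terms in $\mathsf EV-p$ contribute at most $2\varepsilon$. Hence $\mathsf E[(V-p)^2]\le K(p)C+\Delta(\varepsilon)$, which implies (4).

**Proof of (5).** The case $p=1$ is trivial. Otherwise, set
$$C_0=\mathsf E[1_{S^c}(p-V)]\le\mathsf E[V1_S]-p^2+\varepsilon.$$
The reflected lemma with $w=2$ gives
$$\begin{aligned}\mathsf E[1_{S^c}V^2]&=\mathsf E[1_{S^c}(V-p)^2]-2pC_0+p^2(1-p)\\&\le2(1-p)C_0+p^2(1-p)+\varepsilon\bigl(6+4\log(1/\varepsilon)\bigr)\\&\le2\,\mathsf E[V1_S]+\Delta(\varepsilon).\end{aligned}$$
Adding $\mathsf E[1_SV^2]\le\mathsf E[V1_S]$ proves (5).

**Optimality of the order.** Let $p=1/2$ and $\varepsilon<1/2$. Take $U$ uniform and $V=v(U)$, where $v(1-u)=1-v(u)$ and
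$$v(u)=\frac{u}{2(u+\varepsilon)}\quad\text{for }u<\tfrac12-\varepsilon,\qquad v(u)=\tfrac12\quad\text{for }\tfrac12-\varepsilon\le u\le\tfrac12 .$$
Step 1 of Appendix A realizes this law, with $S=\{U<1/2\}$. We have $\varepsilon_G=\varepsilon_O=0$. On $S$, $U/V$ is within $2\varepsilon$ of $2U$, so $\varepsilon_B\le\varepsilon$. By symmetry, $\varepsilon_A\le\varepsilon$. However,
$$\operatorname{Cov}(V,1_S)=-\frac\varepsilon2\log\frac1{2\varepsilon}.$$
So the error term in (4) must be at least of order $\varepsilon\log(1/\varepsilon)$. ∎

### D.2 Proof of Proposition 5.9

Fix $x$. For $s\ge0$, set
$$q(s)=F(m_n-s\mid x)1_{\{s\le L\}},\qquad i(s)=1_{\{f(x)\le m_n-s\}}1_{\{s\le L\}}.$$
Both functions are nonincreasing, with integrals $\rho=\rho(x)$ and $I=I(x)$. Replacing both arguments by their maximum gives
$$\rho I=\iint q(s)\,i(s')\,ds\,ds'\ge\int_0^L2s\,q(s)\,i(s)\,ds.$$
Take expectations over $x$ and apply (5) at each threshold $m_n-s$:
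$$\mathsf E[\rho I]\ge\frac13\,\mathsf E\int_0^L2s\,q(s)^2\,ds-\frac13L^2\Delta(\varepsilon). \tag{12}$$

Let $R(s)=\int_s^\infty q$, and assume $\rho>0$, the other case being trivial. Since $q$ is log-concave, $R(s)/q(s)=\int_0^\infty q(s+z)/q(s)\,dz$ is nonincreasing on $\{R>0\}$. Therefore, on this set,
$$s\,\frac{q(s)}{R(s)}\ge\int_0^s\frac qR=\log\frac\rho{R(s)}.$$
Multiply by $q(s)R(s)$, integrate, and substitute $y=R(s)$:
$$\int_0^Ls\,q(s)^2\,ds\ge\int_0^\rho y\log\frac\rho y\,dy=\frac{\rho^2}4.$$
Inserting this bound in (12) proves the proposition. ∎
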